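# On the large deviations of the λ-SAGA algorithm with decreasing step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The λ-SAGA algorithm of Bercu, Fredes and Gbaguidi connects SGD ($\lambda=0$) to SAGA ($\lambda=1$), and its asymptotic variance is $(1-\lambda)^2$ times that of SGD. We ask whether large errors also become less likely as $\lambda$ increases, and we show that they do not. For the step $c/n$ and an average of $N$ smooth Lipschitz convex losses with a ridge penalty, there is a phase transition at $\lambda_c=N/(2N-2)$. Below $\lambda_c$, the error is sub-Gaussian. Above $\lambda_c$, provided $N$ or the initial error is large enough, an error of fixed size has probability $\exp(-\Theta(n^\beta))$ with $\beta<1$. The exponent $\beta$ is explicit and depends only on $\lambda(1-1/N)$. We also prove that a transition occurs on all large sums of smooth strongly convex functions, and that it moves to $\lambda=0$ for unpenalized logistic regression. In the strongly convex case, $O(\log n)$ full gradient computations remove it.

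## 1 Introduction

We consider the minimization over $\mathbb R^d$ of
$$f(x)=\frac1N\sum_{k=1}^N f_k(x),\qquad N\ge2 .$$
Bercu, Fredes and Gbaguidi (2024) introduced, for $\lambda\in[0,1]$, the algorithm
$$X_{n+1}=X_n-\gamma_n\Big(\nabla f_{U_{n+1}}(X_n)-\lambda\Big(g_{n,U_{n+1}}-\frac1N\sum_{k=1}^Ng_{n,k}\Big)\Big).\tag{1}$$
The indices $U_n$ are independent and uniform on $\{1,\dots,N\}$. The table stores the gradients $g_{n,k}=\nabla f_k(\phi_{n,k})$, starting from $\phi_{1,k}=X_0$. It is updated by $\phi_{n+1,k}=X_n$ if $U_{n+1}=k$, and $\phi_{n+1,k}=\phi_{n,k}$ otherwise. Throughout this paper, $X_0$ and $X_1$ are deterministic and $\gamma_n=c/n$.

For $\gamma_n=1/n$, these authors proved that $\sqrt n(X_n-x^*)$ is asymptotically normal, where $x^*$ is the minimizer of $f$. The covariance is proportional to $(1-\lambda)^2$, so they suggest taking $\lambda$ close to $1$ for tests and confidence intervals. This makes it natural to examine the effect of $\lambda$ on
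$$P_n(r)=\mathbb P(\|X_n-x^*\|>r).$$
We call the algorithm *sub-Gaussian* if there is $\delta>0$ such that
$$P_n(r)\le2\exp(-\delta nr^2)\qquad\text{for all }n\ge1,\ r>0 .$$

The simplest example already shows the phenomenon. Take $f_k(x)=\|x-b_k\|^2/2$, $N=4$, $\gamma_n=1/n$ and $X_0\neq x^*$. SGD computes an empirical mean, so it is sub-Gaussian. SAGA has zero asymptotic variance, yet we shall see that for every $r>0$,
$$-\log P_n(r)\asymp n^{8/9}.$$

**Our contributions.** We answer four questions.

(a) When is λ-SAGA sub-Gaussian, and how does its $\mathbf L^p$ error grow with $p$?

(b) For which $\lambda$ is the concentration of SGD lost?

(c) What is the exact speed of large deviations beyond that value?

(d) Can concentration be recovered at small cost?

**Organization of the paper.** Section 2 reviews earlier work, and Section 3 sets out the assumptions and notation. Section 4 contains the results, the main one being Theorem 3. Section 5 gives values of the exponent. All proofs except the first are in the appendices.

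## 2 Related work

SAGA and its interpretation through a control variate with a free coefficient are due to Defazio, Bach and Lacoste-Julien (2014). Besides the central limit theorem, Bercu et al. (2024) proved almost sure convergence and moment bounds of fixed order for (1). Zhu, Heath and Mitra (2026) obtained high-probability bounds for SAGA by controlling the age of the table. Their step is constant and depends on the horizon and the confidence level, so these bounds do not describe the whole tail of a fixed algorithm.

For SGD with steps of order $1/n$, exponential bounds are well known (Rakhlin, Shamir and Sridharan, 2012; Harvey et al., 2019). The closest work to ours is that of Chen, Maguluri and Zubeldia (2023) on contractive stochastic approximation with multiplicative noise. They prove Weibull tail bounds and show by example that such tails cannot be avoided in general. They also observe that the worst-case error up to a time of order $\log(1/\epsilon)$ governs the bound at confidence $1-\epsilon$. Our Theorem 1 follows this principle. Later developments include Agrawal, Maguluri and Zubeldia (2026) and Chandak (2026).

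In Chen et al. (2023), the noise is bounded in terms of the current iterate, and heavy tails come from sampled maps that expand distances. The noise of (1) depends on arbitrarily old iterates, so their results do not apply. Moreover, in our Theorems 2 and 3 every sampled gradient step is eventually a contraction. The loss of concentration is due to the table alone. We know of no earlier result on a transition in $\lambda$, or on the speed of large deviations of SAGA with decreasing step.

Three of our tools are borrowed. The uniform smoothness of $\mathbf L^p$ was applied to random matrix products by Huang et al. (2022) and to stochastic approximation by Durmus et al. (2021). Comparing successive extrema of an oscillation, as in Appendix C, is a classical method for delay equations that goes back to Myshkis. Full gradient computations at geometrically spaced times appear in Allen-Zhu and Yuan (2016).

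## 3 The λ-SAGA algorithm along a path

We use three assumptions, each stronger than the previous one. Whenever one of them is in force, we also suppose that $2c\mu>1$.

**Assumption 1.** The $f_k$ are differentiable, $\nabla f(x^*)=0$, and there are $\mu,L>0$ such that for all $x$,
$$\langle x-x^*,\nabla f(x)\rangle\ge\mu\|x-x^*\|^2,\qquad\frac1N\sum_{k=1}^N\|\nabla f_k(x)-\nabla f_k(x^*)\|^2\le L\|x-x^*\|^2 .$$

**Assumption 2.** Each $f_k$ is $\mu$-strongly convex with $M$-Lipschitz gradient.

**Assumption 3.** Assumption 2 holds and $f_k(x)=\psi_k(x)+\frac\mu2\|x\|^2$, where $\|\nabla\psi_k\|\le B$.

Assumption 1 is the setting of the $\mathbf L^2$ bound of Bercu et al. (2024). Assumption 3 covers mean estimation, and logistic or Huber regression with a ridge penalty.

We write $\|Z\|_p=\mathbb E[\|Z\|^p]^{1/p}$ and $\mathcal F_n=\sigma(U_2,\dots,U_n)$. The positive constants $C,\delta$ may change from line to line. They may depend on the problem, $c$, $\lambda$, the initial states, and a fixed radius $r$. They never depend on time, on $p$ or on the indices drawn. In all proofs we translate so that $x^*=0$, and we put $h_k(x)=\nabla f_k(x)-\nabla f_k(0)$.

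A *path* is a deterministic choice of the indices. The algorithm follows a given path up to time $m$ with probability at least $N^{-m}$. Define
$$R_n=1+\max_{\text{paths}}\max_{0\le m\le n}\|X_m-x^*\|,\qquad\rho_n=1+\max\Big(\|X_n-x^*\|,\max_k\|\phi_{n,k}-x^*\|\Big).$$
Under Assumption 1 the gradients grow at most linearly. Hence, for $1\le m\le n$,
$$\|X_{n+1}-X_n\|\le C\rho_n/n,\qquad\rho_n\le(n/m)^C\rho_m,\qquad R_n\le(n/m)^CR_m.\tag{2}$$

The relevant parameters will be
$$\ell=\lambda\Big(1-\frac1N\Big),\qquad a=1-\ell>0 .$$
With $j=U_{n+1}$, $G_n=\sum_kg_{n,k}$ and $\bar g_n=\frac1{N-1}\sum_{k\ne j}g_{n,k}$, equation (1) becomes
$$X_{n+1}=X_n-\gamma_n\big(a\nabla f_j(X_n)+\ell\bar g_n\big)-\ell\gamma_n(G_{n+1}-G_n).\tag{3}$$
The last term almost telescopes. Along any path, the present thus has weight $a$ and the past has weight $\ell$.

Finally, we describe the motion when the table is filled at a point $y$ and only the indices of a nonempty set $S$ are drawn afterwards. Put $f_S=|S|^{-1}\sum_{k\in S}f_k$, $a_S=1-\lambda+\lambda|S|/N$ and
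$$V_S(z,y)=a_S\nabla f_S(z)+\frac\lambda N\sum_{k\notin S}\nabla f_k(y).$$
Under Assumption 2, let $T_S(y)$ be the unique zero of $V_S(\cdot,y)$. Let $\Phi_S^\tau(y)$ be the value at time $\tau$ of the solution of $\dot z=-V_S(z,y)$, $z(0)=y$. For $S=\{j\}$ we use the subscript $j$; in this case $a_S=a$.

Both maps are Lipschitz, and strong convexity gives $\|\Phi_S^\tau(y)-T_S(y)\|\le e^{-a_S\mu\tau}\|y-T_S(y)\|$. For a *word* $\mathcal S=(S_1,\dots,S_m)$, let $T_{\mathcal S}$ and $\Phi^\tau_{\mathcal S}$ be the corresponding compositions, with $S_1$ applied first. By induction on $m$,
$$\lim_{\tau\to\infty}\sup_y\frac{\|\Phi^\tau_{\mathcal S}(y)-T_{\mathcal S}(y)\|}{1+\|y\|}=0.\tag{4}$$

## 4 Main results

### 4.1 Moments of all orders

The first theorem reduces concentration to a deterministic question.

**Theorem 1.** *Let $\lambda\in[0,1]$ and suppose that Assumption 1 holds. For all integers $2\le p\le n$,*
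$$\|X_n-x^*\|_p\le C\Big((1-\lambda)\sqrt{\frac pn}+R_p\Big(\frac pn\Big)^{c\mu}\Big).\tag{5}$$
*If $(R_n)$ is bounded, the algorithm is sub-Gaussian. Otherwise, $\limsup_n n^{-1}\log P_n(r)=0$ for every $r>0$.*

**Proof.** Write $X_{n+1}=X_n-\gamma_n\nabla f(X_n)-\gamma_n\varepsilon_{n+1}$. With $j=U_{n+1}$,
$$\varepsilon_{n+1}=(1-\lambda)\nabla f_j(0)+h_j(X_n)-\nabla f(X_n)-\lambda\Big(h_j(\phi_{n,j})-\frac1N\sum_kh_k(\phi_{n,k})\Big).$$
Thus $\mathbb E[\varepsilon_{n+1}|\mathcal F_n]=0$ and $\|\varepsilon_{n+1}\|\le C(1-\lambda+\|X_n\|+\sum_k\|\phi_{n,k}\|)$. We also have $\|x-\gamma\nabla f(x)\|^2\le(1-2\mu\gamma+L\gamma^2)\|x\|^2$.

Set $u_n=\|X_n\|_p^2$ and $w_n=\max_k\|\phi_{n,k}\|_p^2$. Lemma A.1 and the update of the table give
$$u_{n+1}\le\Big(1-\frac{2c\mu}n\Big)u_n+\frac{C_1p}{n^2}\big((1-\lambda)^2+u_n+w_n\big),\qquad w_{n+1}^{p/2}\le\Big(1-\frac1N\Big)w_n^{p/2}+\frac{u_n^{p/2}}N .$$
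Let $m=\lceil4Nc\mu\rceil p$. Define $v_m=R_m^2$ and, for $n\ge m$,
$$v_{n+1}=\Big(1-\frac{2c\mu}n+\frac{5C_1p}{n^2}\Big)v_n+\frac{C_1p(1-\lambda)^2}{n^2}.$$

We claim that $u_n\le v_n$ and $w_n\le4v_n$ for $n\ge m$. This holds at time $m$. If it holds at time $n$, then clearly $u_{n+1}\le v_{n+1}$. Bernoulli's inequality gives $(v_{n+1}/v_n)^{p/2}\ge1-pc\mu/n\ge1-1/(4N)$. Therefore
$$w_{n+1}^{p/2}\le\Big(1-\frac3{4N}\Big)(4v_n)^{p/2}\le(4v_{n+1})^{p/2},$$
which proves the claim.

Since $\sum_{i\ge m}p/i^2\le2$, solving the recursion yields
$$v_n\le CR_m^2\Big(\frac mn\Big)^{2c\mu}+C(1-\lambda)^2\sum_{i=m}^{n-1}\frac p{i^2}\Big(\frac in\Big)^{2c\mu}.$$
The sum is at most $Cp/n$ because $2c\mu>1$, and $R_m\le CR_p$ by (2). This proves (5) for $n\ge m$. For $p\le n\le m$, it follows from $\|X_n\|\le R_m$.

Combining (5) with $\|X_n\|\le R_p$ for $n\le p$, we obtain
$$\sup_{n\ge1}\sqrt n\,\|X_n\|_p\le C\sqrt p\,R_p.\tag{6}$$
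If $(R_n)$ is bounded, expanding the exponential gives $\mathbb E[\exp(\delta n\|X_n\|^2)]\le2$ for small $\delta$. The algorithm is then sub-Gaussian.

We turn to lower bounds. Suppose that for some $\nu>0$ and $r_0\ge0$,
$$\|\nabla f(x)\|\le\nu(\|x\|+r_0)\qquad\text{for all }x.\tag{7}$$
This always holds with $\nu=\sqrt L$ and $r_0=0$. By Jensen's inequality,
$$\mathbb E\big[\|X_{n+1}\|+r_0\,\big|\,\mathcal F_n\big]\ge(1-\nu\gamma_n)(\|X_n\|+r_0).$$
Hence there is $\delta_0>0$ such that for $n\ge m\ge2c\nu$,
$$\delta_0(m/n)^{c\nu}\|X_m\|-r_0\le\mathbb E\big[\|X_n\|\,\big|\,\mathcal F_m\big]\le r+R_n\,\mathbb P(\|X_n\|>r\,|\,\mathcal F_m).$$
Consequently,
$$\delta_0(m/n)^{c\nu}\|X_m\|\ge r+r_0+1\ \text{ on some path}\quad\Longrightarrow\quad P_n(r)\ge N^{-m}/R_n.\tag{8}$$
Suppose that $(R_n)$ is unbounded and fix an integer $A\ge1$. Then (8) applies with $n=Am$ for infinitely many $m$. As $R_n$ grows at most polynomially, $\limsup n^{-1}\log P_n(r)\ge-(\log N)/A$. Letting $A\to\infty$ ends the proof. ∎

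**Remark 1.** For the step $c/n$, the $\mathbf L^{2p}$ bound of Bercu et al. (2024, Theorem 4) requires $c\mu>1$ and $pc\mu\le2$, which leaves only $p=1$. For deterministic initial states, (6) gives the rate $n^{-1/2}$ for all moments.

### 4.2 Loss of concentration

On every large sum of smooth strongly convex functions, concentration holds for small $\lambda$ and fails beyond $1/2$.

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(i) If $\ell<\mu/(\mu+M)$, the algorithm is sub-Gaussian.*

*(ii) Let $1/2<\lambda\le1$. There is $N_0$, depending only on $\lambda$ and $M/\mu$, with the following property. If $N\ge N_0$ and $X_0\ne x^*$, then $(R_n)$ is unbounded, and there is $\beta<1$ such that for every $r>0$ and all large $n$,*
$$P_n(r)\ge\exp(-n^\beta).$$
*For $\lambda=1$, it suffices that $N>1+M/\mu$.*

**Proof.** See Appendix B. ∎

**Remark 2.** The constant in (i) is optimal. Take $d=1$, $f_1(x)=\mu x^2/2$ and $f_k(x)=Mx^2/2$ for $k\ge2$. Then $T_1(y)=-\ell My/(a\mu)$. If $\ell>\mu/(\mu+M)$ and $X_0\ne0$, Lemma F.3 shows that $(R_n)$ is unbounded.

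### 4.3 The exact threshold and exponent

Let $\lambda_c=N/(2N-2)$, so that $\lambda>\lambda_c$ means $\ell>1/2$. In that case, let $\kappa$ be the root in $(0,1)$ of
$$(1-\ell+\kappa)\log\frac{1-\ell+\kappa}{\ell}=\kappa\log\kappa.\tag{9}$$
This root exists and is unique. Indeed, the left side minus the right side is negative at $0$, positive at $1$, and has derivative $\log((a+\kappa)/(\ell\kappa))>0$.

**Theorem 3.** *Suppose that Assumption 3 holds, and fix $r>0$.*

*(i) If $\lambda<\lambda_c$, the algorithm is sub-Gaussian.*

*(ii) If $\lambda=\lambda_c$, then $P_n(r)\le\exp(-n^{1-\epsilon})$ for every $\epsilon>0$ and all large $n$.*

*(iii) Let $\lambda>\lambda_c$. Suppose that either*
$$\|X_0-x^*\|>\frac{2B}{\mu(2\ell-1)},\tag{10}$$
*or $X_0\ne x^*$ and $N\ge N_0$, with $N_0$ as in Theorem 2. Then, as $n\to\infty$,*
$$-\log P_n(r)\asymp n^{\beta},\qquad\text{where }\ \beta=\frac1{1+\kappa},\tag{11}$$
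*and, as $p\to\infty$,*
$$\sup_{n\ge1}\sqrt n\,\|X_n-x^*\|_p\asymp p^{1/2+c\mu\kappa}.\tag{12}$$
*For arbitrary $N$ and initial states, either (11) and (12) hold or the algorithm is sub-Gaussian.*

**Proof.** See Appendix C. ∎

The exponent $\beta$ does not depend on the data, the loss, the dimension, the penalty $\mu$ or the constant $c$.

The mechanism is as follows. When a single index is drawn for a long time, the outdated gradients push the iterate past $x^*$. If $\ell>a$, it ends farther from $x^*$ than it started. Refreshing the table at the best moments produces oscillations of size $m^{c\mu\kappa}$ at time $m$, at a probability cost $N^{-m}$. Ordinary sampling then reduces the error by a factor $(m/n)^{c\mu}$. The error is therefore still of order one at time $n\asymp m^{1+\kappa}$. The upper bound on $P_n(r)$ shows that no other scenario gives a smaller exponent.

### 4.4 Logistic regression without penalty

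The experiments of Bercu et al. (2024) use
$$f_k(x)=\log\big(1+e^{\langle x,w_k\rangle}\big)-y_k\langle x,w_k\rangle,\qquad y_k\in\{0,1\}.\tag{13}$$
For this model the threshold is zero.

**Theorem 4.** *Consider (13) with $d\ge2$ and any $c>0$. Suppose that $f$ has a unique minimizer $x^*$ and that $X_0\ne x^*$. Fix $r>0$.*

*(i) If $\lambda=0$, then $P_n(r)\le\exp(-n^{1-\epsilon})$ for every $\epsilon>0$ and all large $n$.*

*(ii) If $\lambda>0$, there is $\beta<1$ such that $P_n(r)\ge\exp(-n^\beta)$ for all large $n$.*

**Proof.** See Appendix D. ∎

### 4.5 Restoring concentration

**Theorem 5.** *Suppose that Assumption 2 holds, and let $0<\eta\le\mu/(96cM^2)$. Modify (1) by resetting $\phi_{n,k}=X_n$ for all $k$ at the times $n=\lceil(1+\eta)^i\rceil$, $i\ge0$. For every $\lambda\in[0,1]$, the modified algorithm is sub-Gaussian, and for all integers $2\le p\le n$,*
$$\|X_n-x^*\|_p\le C\Big((1-\lambda)\sqrt{p/n}+(p/n)^{c\mu}\Big).$$

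**Proof.** See Appendix E. ∎

The factor $1-\lambda$ is kept, and the first $n$ steps require only $O(\log n)$ additional full gradients.

## 5 Numerical values

The following values are obtained by solving (9); no simulation is involved.

| $\ell$ | Example | $\kappa$ | $\beta$ |
|---|---|---|---|
| $2/3$ | SAGA, $N=3$ | $0.078$ | $0.928$ |
| $3/4$ | SAGA, $N=4$ | $1/8$ | $8/9$ |
| $9/10$ | SAGA, $N=10$ | $0.215$ | $0.823$ |
| $\to1$ | SAGA, $N\to\infty$ | $0.278$ | $0.782$ |

The second row is exact. It gives the example of the introduction, where $\mu=M=1$. In the last row, the limit of $\kappa$ solves $\kappa e^{1+\kappa}=1$.

## 6 Conclusion

Increasing $\lambda$ reduces the typical error of λ-SAGA, but beyond a threshold it makes large errors asymptotically far more likely than for SGD. For ridge-penalized Lipschitz losses, we have determined both the threshold and the speed of large deviations.

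These results concern rare events, for fixed $N$ and $n\to\infty$. We have not identified the constant in front of $n^\beta$ or the precise order at $\lambda_c$. We also leave open which alternative of Theorem 3(iii) occurs when $N<N_0$ and (10) fails.

## Appendix A. A useful existing result

The following inequality is known; see Huang et al. (2022) and the references there. We recall a short proof.

**Lemma A.1.** *Let $p\ge2$, and let $Y,D$ be bounded random vectors with $\mathbb E[D|Y]=0$. Then $\|Y+D\|_p^2\le\|Y\|_p^2+(p-1)\|D\|_p^2$.*

**Proof.** For $\eta>0$, put $F(t)=\mathbb E[(\eta+\|Y+tD\|^2)^{p/2}]$. Then $F'(0)=0$, and Hölder's inequality gives $F''\le p(p-1)F^{1-2/p}\|D\|_p^2$. Hence
$$(F^{2/p})''\le\tfrac2pF^{2/p-1}F''\le2(p-1)\|D\|_p^2 .$$
Integrate twice and let $\eta\to0$. ∎

## Appendix B. Proof of Theorem 2

This proof and the next use the four lemmas of Appendix F, which do not depend on Appendices B to E.

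Part (i) follows from Theorem 1 and Lemma F.1, with $M'=M$ and $B'=\max_k\|\nabla f_k(0)\|$.

For part (ii), put $Q=M/\mu$. We shall check two properties.

- (P1) For some $j$, the points $T_{\mathcal S}(T_j(X_0))$ form an unbounded set as $\mathcal S$ ranges over all words.
- (P2) There are $m$ and $C$ such that, for each $y$, some word of length $m$ satisfies $\|T_{\mathcal S}(y)\|\ge3\|y\|-C$.

These suffice. By (P1) and Lemma F.3, $(R_n)$ is unbounded. By (P2) and (4), Lemma F.4 applies with $\Lambda=2$ and $\tau$ large. It remains to take $\beta<1$ larger than the exponent given by that lemma.

*The case $\lambda=1$.* The point $z=T_j(y)$ satisfies $h_j(z)=-\sum_{k\ne j}h_k(y)$. Taking the inner product with $y$ gives $M\|z\|\ge(N-1)\mu\|y\|$. Both properties follow when $N>1+Q$.

*The case $1/2<\lambda<1$.* Put
$$\Lambda_0=\frac\lambda{1-\lambda}>1,\qquad\sigma^2=\frac1N\sum_k\|\nabla f_k(0)\|^2,\qquad J(y)=\|\nabla f(y)\|.$$
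We have $\mu\|y\|\le J(y)\le M\|y\|$. Given $y$, let $z$ solve $\nabla f(z)=-\Lambda_0\nabla f(y)$. We look for a small set $S$ such that $T_S(y)$ is close to $z$.

For a uniformly chosen subset of size $s=\lceil N^{2/3}\rceil$, the variance of $\nabla f_S(z)$ is at most $(sN)^{-1}\sum_k\|\nabla f_k(z)\|^2$. Hence some $S$ of this size satisfies
$$\|\nabla f_S(z)-\nabla f(z)\|\le(\sigma+M\|z\|)/\sqrt s.$$
By the definition of $z$,
$$V_S(z,y)=(1-\lambda)\big(\nabla f_S(z)-\nabla f(z)\big)+\frac\lambda N\sum_{k\in S}\big(\nabla f_k(z)-\nabla f_k(y)\big).$$
Strong convexity gives $\|T_S(y)-z\|\le\|V_S(z,y)\|/((1-\lambda)\mu)$. Since $J$ is $M$-Lipschitz, $M\|y\|\le QJ(y)$ and $M\|z\|\le Q\Lambda_0J(y)$, we obtain
$$J(T_S(y))\ge\Lambda_0J(y)-C_2N^{-1/3}\big(J(y)+\sigma\big),$$
where $C_2$ depends only on $\lambda$ and $Q$.

Let $\delta_1=(1-\lambda)/(Q(1+Q))$. For $N\ge N_0(\lambda,Q)$, it follows that
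$$J(y)\ge\delta_1\sigma\quad\Longrightarrow\quad\max_SJ(T_S(y))\ge\sqrt{\Lambda_0}\,J(y).\tag{14}$$
Iterating $m$ times, with $\Lambda_0^{m/2}\ge3Q$, proves (P2) for these $y$. The other $y$ form a bounded set and are absorbed in $C$.

For (P1), note that $a\,h_j(T_j(X_0))=-v_j$, where
$$v_j=(1-\lambda)\nabla f_j(0)+\frac\lambda N\sum_{k\ne j}h_k(X_0).$$
Let $v=\max_j\|v_j\|$. The average of the $v_j$ is $\ell\nabla f(X_0)$, so $v\ge\ell\mu\|X_0\|>0$. Moreover,
$$v\ge(1-\lambda)\sigma-\ell M\|X_0\|\ge(1-\lambda)\sigma-Qv .$$
For a maximizing $j$, we thus have $J(T_j(X_0))\ge v/Q$, which is positive and at least $\delta_1\sigma$. Now (14) gives (P1). ∎

## Appendix C. Proof of Theorem 3

Before translation we have $\|\mu x^*\|\le B$. After translation, Assumption 3 therefore gives
$$\|\nabla f_k(x)-\mu x\|\le2B.\tag{15}$$
Part (i) follows from Theorem 1 and Lemma F.1, with $M'=\mu$ and $B'=2B$.

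For $\ell>1/2$, the function $u\mapsto u+au^{-\kappa/a}$ is minimal at $u_*=\kappa^{a/(a+\kappa)}\in(0,1)$. Its minimum is $(a+\kappa)\kappa^{-\kappa/(a+\kappa)}$, which equals $\ell$ by (9). Thus
$$\frac{\ell-u}a\le u^{-\kappa/a}\qquad\text{for }0<u\le1,\tag{16}$$
with equality at $u_*$. For $\ell=1/2$, inequality (16) holds with any $\kappa>0$, and Steps 1 and 2 apply to any such $\kappa$. Put $\chi=c\mu\kappa$.

**Step 1: $R_n\le Cn^\chi$.** Let $\theta=ac\mu$. For $2\theta<s<t$, set
$$\pi_{s,t}=\prod_{i=s}^{t-1}\Big(1-\frac\theta i\Big)=\Big(\frac st\Big)^\theta e^{O(1/s)},\qquad\omega_i=\gamma_i\pi_{i+1,t}\quad(s\le i<t),$$
with $\pi_{t,t}=1$. Then $a\mu\sum_i\omega_i=1-\pi_{s,t}$ and $0<\omega_i\le c/s$. The sequence $(\omega_i)$ is monotone, because $\omega_i/\omega_{i+1}=(i+1-\theta)/i$. Summation by parts gives
$$\Big\|\sum_{i=s}^{t-1}\omega_i(G_{i+1}-G_i)\Big\|\le\frac Cs\Big(1+\max_{i<t}\|X_i\|\Big).$$

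Fix a path and a time $t$. Choose a unit vector $e$ with $\langle e,X_t\rangle=-\|X_t\|$. Put $x_i=\langle e,X_i\rangle$ and $z=\max_{0\le i<t}x_i$. Every stored point is an earlier iterate, so (3) and (15) give, for $i<t$,
$$x_{i+1}\ge(1-\theta/i)x_i-\gamma_i(\ell\mu z+2B)-\ell\gamma_i\langle e,G_{i+1}-G_i\rangle .$$
Iterating from $s$ to $t$, we obtain
$$\|X_t\|\le-\pi_{s,t}\,x_s+\frac\ell a(1-\pi_{s,t})z+C+\frac Cs\max_{i<t}\|X_i\|.\tag{17}$$

Let $\zeta=\min(1,\chi)/2$ and $E_n=K(2-n^{-\zeta})n^\chi$, an increasing sequence. We first choose $n_0$ large, and then $K$ a large multiple of $R_{n_0}$. The constants $C$ below depend on neither choice. We prove by induction that $\|X_n\|\le E_n$ for $n\ge1$.

This holds for $n\le n_0$, and also $\|X_0\|\le E_1$. Let $t>n_0$ and assume the bound before time $t$. If $z\le R_{n_0}$, then (17) with $s=n_0$ gives
$$\|X_t\|\le CR_{n_0}+CE_t/n_0\le E_t.$$
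Otherwise $z=x_s>0$ for some $s$ with $n_0<s<t$. Since $a+\ell=1$, inequality (17) becomes
$$\|X_t\|\le\frac{\ell-\pi_{s,t}}a\,x_s+C+\frac{CE_t}s .$$
If $\pi_{s,t}\ge\ell$, the first term is nonpositive and again $\|X_t\|\le E_t$.

If $\pi_{s,t}<\ell$, then $t\ge qs$ with $q=\ell^{-1/(2\theta)}>1$, provided $n_0$ is large. By (16), the coefficient of $x_s$ is at most $(t/s)^\chi(1+C/s)$. As $x_s\le E_s$,
$$\frac{\|X_t\|}{Kt^\chi}\le2-s^{-\zeta}+Cs^{-2\zeta}\le2-(qs)^{-\zeta}\le2-t^{-\zeta}$$
for $n_0$ large. This completes the induction.

**Step 2: upper bounds.** Take $p=\lfloor\delta n^{1/(1+\kappa)}\rfloor$ in (5). By Step 1,
$$\|X_n\|_p\le o(1)+C\delta^{c\mu(1+\kappa)}\le r/3$$
for small $\delta$ and large $n$. Markov's inequality yields $P_n(r)\le3^{-p}$. This is the upper bound on $P_n(r)$ in (11). It also proves (ii), where $\kappa>0$ is arbitrary. The upper bound in (12) follows from (6).

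**Step 3: lower bounds.** Let $\ell>1/2$. By (15), the solution defining $\Phi_j^\tau(y)$ satisfies $\|\dot z+a\mu z+\ell\mu y\|\le2B$. Hence
$$\Big\|\Phi_j^\tau(y)+\frac{\ell-e^{-a\mu\tau}}a\,y\Big\|\le\frac{2B}{a\mu}.\tag{18}$$
Let $r_c$ be the right side of (10). Letting $\tau\to\infty$ in (18) gives
$$\|T_j(y)\|-r_c\ge\frac\ell a\big(\|y\|-r_c\big).$$
Under (10), Lemma F.3 thus shows that $(R_n)$ is unbounded. The same holds under the other hypothesis of (iii), by Theorem 2. Since a bounded $(R_n)$ makes the algorithm sub-Gaussian, it remains to prove the lower bounds when $(R_n)$ is unbounded.

Choose $\tau$ with $e^{-a\mu\tau}=u_*$. By (18) and the equality case of (16), Lemma F.4 applies with $m=1$ and $\Lambda=e^{\mu\kappa\tau}$. Its growth exponent is $\chi=c\mu\kappa$. By (15), condition (7) holds with $\nu=\mu$ and $r_0=2B/\mu$. Therefore $P_n(r)\ge\exp(-Cn^{1/(1+\kappa)})$, which proves (11).

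Finally, for large $p$, one of the times $s_i$ of Lemma F.4 lies in $[p/C,p]$. For that time,
$$\sqrt{s_i}\,\|X_{s_i}\|_p\ge N^{-s_i/p}\,\delta s_i^{1/2+\chi}\ge\delta'p^{1/2+\chi},$$
which proves (12). ∎

## Appendix D. Proof of Theorem 4

Each $f_k$ is convex and nonnegative. Its gradient lies in $\mathbb Rw_k$ and has norm at most $B=\max_k\|w_k\|$.

(i) We may assume $\epsilon<1$. Convexity gives $\langle x,\nabla f_k(x)\rangle\ge-f_k(0)$. So on every path, $\|X_{n+1}\|^2\le\|X_n\|^2+C\gamma_n$, and $\|X_n\|^2\le C\log n$ for $n\ge2$.

Let $W(x)=\sqrt{1+\|x\|^2}$ and $D(x)=\langle\nabla W(x),\nabla f(x)\rangle\ge0$. As $f$ is convex with a unique minimizer, $f(x)-f(0)\ge\delta\|x\|$ for $\|x\|\ge r/2$. Hence $D\ge\delta_2>0$ on this set. Since $\nabla^2W\le I$,
$$W(X_{i+1})\le W(X_i)-\gamma_iD(X_i)+\xi_{i+1}+B^2\gamma_i^2,\tag{19}$$
where $(\xi_i)$ is a martingale difference sequence with $|\xi_{i+1}|\le2B\gamma_i$.

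Put $4\eta=\sqrt{1+r^2}-\sqrt{1+r^2/4}$ and $m=\lceil n^{1-\epsilon/2}\rceil$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-2e^{-\delta m}$, all the sums $\sum_{i=m}^{t-1}\xi_{i+1}$ with $t\le n$ lie in $[-\eta,\eta]$. We work on this event, with $n$ so large that $B^2\sum_{i\ge m}\gamma_i^2\le\eta$.

If $\|X_i\|>r/2$ for all $m\le i\le n$, then (19) gives
$$W(X_n)\le C\sqrt{\log n}-c\delta_2\log(n/m)+2\eta,$$
which is negative for large $n$. So $\|X_i\|\le r/2$ for some such $i$. Summing (19) from that time gives $W(X_n)\le W(X_i)+3\eta$, and hence $\|X_n\|\le r$. This proves (i).

(ii) The $w_k$ span $\mathbb R^d$ because the minimizer is unique. As $d\ge2$ and $\nabla f(X_0)\ne0$, there is $j$ with $\nabla f(X_0)\notin\mathbb Rw_j$. Choose a unit vector $e\perp w_j$ such that $b=-\lambda\langle e,\nabla f(X_0)\rangle>0$.

As long as only $j$ is drawn, (1) gives $\langle e,X_{i+1}-X_i\rangle=b\gamma_i$. On any path, $\|X_{i+1}-X_i\|\le3B\gamma_i$. Therefore, with probability at least $N^{-m}$,
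$$\langle e,X_n\rangle\ge cb\log m-3cB\log(n/m)-C .$$
Take $m=\lceil n^{\beta'}\rceil$, where $3B/(3B+b)<\beta'<\beta<1$. The right side tends to infinity, and $N^{-m}\ge\exp(-n^\beta)$ for large $n$. ∎

## Appendix E. Proof of Theorem 5

The proof of (5) and (6) remains valid, since $w_n=u_n\le v_n$ at a reset time. It is thus enough to bound the iterates on all paths.

Choose $n_0$ with $\gamma_{n_0}\le\mu/(144M^2)$, and then $K\ge R_{n_0}$ with $\max_k\|\nabla f_k(0)\|\le\mu K/8$. Let $n\ge n_0$ and assume $\|X_i\|\le K$ for all $i\le n$. Write $X_{i+1}=X_i-\gamma_iD_i$. Then $\|D_i\|\le6MK$ for $i\le n$.

Each $\phi_{n,k}$ is an iterate $X_s$ with $s\ge n/(1+\eta)$, so $\|X_n-\phi_{n,k}\|\le6cM\eta K$. Consequently,
$$\big\|D_n-(1-\lambda)\nabla f_{U_{n+1}}(X_n)-\lambda\nabla f(X_n)\big\|\le12cM^2\eta K\le\mu K/8 .$$
If $\|X_n\|\ge K/2$, then $\langle X_n,D_n\rangle\ge\|X_n\|(\mu\|X_n\|-\mu K/4)\ge\mu K^2/8$. It follows that
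$$\|X_{n+1}\|^2\le K^2\big(1-\mu\gamma_n/4+36M^2\gamma_n^2\big)\le K^2 .$$
If $\|X_n\|<K/2$, then $\|X_{n+1}\|\le K/2+6MK\gamma_n\le K$. By induction, all iterates have norm at most $K$. ∎

## Appendix F. Additional results on paths

Assumption 2 is in force throughout this appendix.

**Lemma F.1.** *Suppose that for all $k$ and $x$,*
$$\langle x,\nabla f_k(x)\rangle\ge\mu\|x\|^2-B'\|x\|,\qquad\|\nabla f_k(x)\|\le M'\|x\|+B'.$$
*If $\ell M'<a\mu$, then $(R_n)$ is bounded.*

**Proof.** Choose $\epsilon\in(0,1/4)$ with $\eta=a\mu(1-2\epsilon)-\ell M'(1+\epsilon)>0$. Put $Y_n=X_n+\ell\gamma_nG_n$. By (3),
$$Y_{n+1}=Y_n-\gamma_n\big(a\nabla f_j(X_n)+\ell\bar g_n\big)+\ell(\gamma_{n+1}-\gamma_n)G_{n+1}.$$
For $K\ge\max(1,2B'/\eta)$, consider the property
$$\|Y_n\|\le K\quad\text{and}\quad\|X_i\|\le(1+\epsilon)K\ \text{ for all }i\le n.\tag{20}$$
Under (20), the norms of $Y_n-X_n$, $Y_{n+1}-X_{n+1}$ and $Y_{n+1}-Y_n$ are at most $CK/n$, and
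$$\|Y_{n+1}\|^2\le\|Y_n\|^2-2\gamma_n\|X_n\|\big(a\mu\|X_n\|-\ell M'(1+\epsilon)K-B'\big)+CK^2/n^2.$$
Here $C$ does not depend on $K$. Choose $n_0$ with $C/n_0\le\min(\epsilon,c\eta/2)$, and then $K$ such that (20) holds at time $n_0$ on all paths.

Assume (20) at a time $n\ge n_0$. If $\|Y_n\|\le(1-\epsilon)K$, then $\|Y_{n+1}\|\le K$. Otherwise $\|X_n\|\ge(1-2\epsilon)K$, and
$$\|Y_{n+1}\|^2\le K^2-\frac{c\eta K^2}{2n}+\frac{CK^2}{n^2}\le K^2.$$
In both cases $\|X_{n+1}\|\le(1+\epsilon)K$, so (20) holds at time $n+1$. ∎

**Lemma F.2.** *Let $\mathcal S$ be a word of length $m$, let $\tau>0$, and put $q=e^{m\tau/c}$. There is $C_1\ge1$, depending on $m$ and $\tau$, such that any path up to a time $s\ge C_1$ can be continued to a time $t$ with $|t-qs|\le C_1$ and*
$$\|X_t-\Phi_{\mathcal S}^\tau(X_s)\|\le C_1\rho_s/s,\qquad\rho_t\le C_1\big(1+\|X_s\|+\rho_s/s\big).$$

**Proof.** First let $\mathcal S=(S)$. Draw $1,\dots,N$ in turn. Then run through $S$ cyclically, and stop at the first time $t\ge qs$ that ends a cycle.

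By (2), every step between $s$ and $t$ has length $O(\rho_s/s)$. So $X_{s+N}$ and all the $\phi_{s+N,k}$ equal $X_s+O(\rho_s/s)$. Since $\rho_t\le C\rho_{s+N}$, the second bound follows.

For $s+N\le n\le t$, we have $\phi_{n,k}=X_s+O(\rho_s/s)$ if $k\notin S$, and $\phi_{n,k}=X_n+O(\rho_s/s)$ if $k\in S$. Summing (1) over a cycle starting at time $n$ gives
$$X_{n+|S|}=X_n-\tau_nV_S(X_n,X_s)+O(\rho_s/s^2),\qquad\tau_n=c\log(1+|S|/n).$$
The solution of $\dot z=-V_S(z,X_s)$, $z(0)=X_s$, satisfies the same relation over the corresponding intervals of length $\tau_n$. There are $O(s)$ cycles, and their lengths $\tau_n$ add up to $\tau+O(1/s)$. The discrete Gronwall lemma gives the first bound.

For longer words, repeat the construction and use that each $\Phi_S^\tau$ is Lipschitz. ∎

**Lemma F.3.** *If for some $j$ the points $T_{\mathcal S}(T_j(X_0))$ form an unbounded set, then $(R_n)$ is unbounded.*

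**Proof.** Let $y=T_j(X_0)$ and always draw $j$. For $n\ge2$, equation (3) reads
$$X_{n+1}=X_n-a\gamma_n\big(\nabla f_j(X_n)-\nabla f_j(y)\big)-\ell\gamma_n\big(\nabla f_j(X_n)-\nabla f_j(X_{n-1})\big).$$
Put $d_n=\|X_n-y\|$ and $\Delta_n=\|X_n-X_{n-1}\|$. For $\gamma\le1/M$, the map $x\mapsto x-\gamma\nabla f_j(x)$ is $(1-\mu\gamma)$-Lipschitz. So for large $n$,
$$d_{n+1}\le(1-a\mu\gamma_n)d_n+M\gamma_n\Delta_n,\qquad\Delta_{n+1}\le M\gamma_n(d_n+\Delta_n).$$
With $\epsilon=a\mu/(2M)$, we deduce that for large $n$,
$$d_{n+1}+\epsilon\Delta_{n+1}\le(1-a\mu\gamma_n/2)(d_n+\epsilon\Delta_n).$$
Thus $X_n\to y$, and $(\rho_n)$ is bounded on this path. Applying Lemma F.2 at times $s\to\infty$ gives $\sup_nR_n\ge\|\Phi^\tau_{\mathcal S}(y)\|$ for all $\mathcal S$ and $\tau$. We conclude by (4). ∎

**Lemma F.4.** *Suppose that $(R_n)$ is unbounded. Suppose also that there are $m$, $\tau$, $C_0$ and $\Lambda>1$ such that, for each $y$, some word of length $m$ satisfies*
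$$\|\Phi^\tau_{\mathcal S}(y)\|\ge\Lambda\|y\|-C_0.$$
*Put $\chi=c\log\Lambda/(m\tau)$. Then there are a path and times $s_0<s_1<\cdots$ with $s_{i+1}\le Cs_i$ and $\|X_{s_i}\|\ge\delta s_i^\chi$. Moreover, under (7), for every $r>0$ and all large $n$,*
$$P_n(r)\ge\exp\big(-Cn^{c\nu/(c\nu+\chi)}\big).$$

**Proof.** Let $q$ and $C_1$ be as in Lemma F.2, and let $K$ be large. Choose a path on which $\|X_n\|$ reaches $K$, and stop it at the first such time $s_0$. Then $\rho_{s_0}\le2\|X_{s_0}\|$. Since each $R_n$ is finite, $s_0\to\infty$ as $K\to\infty$.

Apply Lemma F.2 repeatedly, each time with a word that expands the current iterate. This defines times $s_i$. Write $z_i=\|X_{s_i}\|$. As long as $\rho_{s_i}\le3C_1z_i$, we have
$$z_{i+1}\ge z_i\Big(\Lambda-\frac{C_0}{z_i}-\frac{3C_1^2}{s_i}\Big),\qquad\rho_{s_{i+1}}\le C_1\Big(1+z_i+\frac{3C_1z_i}{s_i}\Big).\tag{21}$$
For $K$ large, induction gives $z_{i+1}\ge\sqrt\Lambda\,z_i$, $s_{i+1}\ge\sqrt q\,s_i$ and $\rho_{s_{i+1}}\le3C_1z_{i+1}$ for all $i$.

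Hence $\sum_i(1/z_i+1/s_i)<\infty$, and (21) yields $z_i\ge\delta\Lambda^i$. Also $s_i\le Cq^i$, because $s_{i+1}\le qs_i+C_1$. As $\Lambda=q^\chi$, the first assertion follows.

For the second, let $\beta=c\nu/(c\nu+\chi)<1$. For a constant $A$, let $s$ be the first of the times $s_i$ exceeding $An^\beta$. For large $n$ we have $s\le CAn^\beta\le n$, and on our path
$$(s/n)^{c\nu}\|X_s\|\ge\delta A^{c\nu+\chi}.$$
For $A$ large enough, (8) gives $P_n(r)\ge N^{-s}/R_n$. Since $R_n$ grows at most polynomially, this is the stated bound. ∎
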